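# Spurious Minima of the CWY Parametrization: Exact Thresholds for the Number of Householder Reflections

Claude

*Autonomous unpublished manuscript*

## Abstract

The CWY and truncated CWY (T-CWY) parametrizations write an orthogonal or Stiefel matrix as a product of $L$ Householder reflections. For $M<N$, taking $L=M$ covers the Stiefel manifold $\mathrm{St}(N,M)$. We determine how large $L\ge M$ must be for the parametrization to create no new local minima, in the worst case over objectives. The answer is exactly $L\ge N+M-2$, which for the orthogonal group becomes $L\ge 2N-3$. For $M\ge2$, local minima in the parameters are guaranteed to be stationary on the manifold exactly when $L\ge N-1$, and to be global for linear objectives exactly when $L\ge\max(N-1,2M-1)$. Below each threshold we give an explicit spurious minimum that attracts gradient descent. Finally, for $2\le M\le L\le cN$ with a small absolute constant $c$, we give a least-squares problem on which gradient descent from a Gaussian initialization ends with a Riemannian gradient of constant norm, with probability $1-O(e^{-cN})$. Hence the known convergence guarantee for T-CWY cannot be transferred from the parameters to the manifold.

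## 1 INTRODUCTION

Products of Householder reflections turn an orthogonality constraint into an unconstrained problem. They are used in recurrent networks (Mhammedi et al., 2017), in layers stored through their SVD (Mathiasen et al., 2020) and in fine-tuning (Yuan et al., 2024). Likhosherstov et al. (2021) evaluate these products in parallel with the compact WY (CWY) transform. Their T-CWY map covers $\mathrm{St}(N,M)$ with only $M$ reflections. They also prove that stochastic gradient descent (SGD) makes the gradient with respect to the reflection vectors small.

However, the object being learned is the matrix. Two things can go wrong in passing from the vectors to the matrix:

- A local minimum in the vectors may represent a matrix at which the Riemannian gradient is nonzero.
- A local minimum in the vectors may represent a saddle point on the manifold.

The natural remedy is to add reflections. We find exactly how many are needed to exclude each failure for all objectives (Table 1). We assume $M<N$ and $L\ge M$ throughout.

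1. For $M\ge2$, the first failure is excluded **if and only if $L\ge N-1$**. In this range, approximate second-order points in the parameters are approximately stationary on the manifold, with a polynomial loss.

2. Both failures are excluded **if and only if $L\ge N+M-2$**. This is $N-2$ reflections more than surjectivity needs, whatever $M$ is. For linear objectives and $M\ge2$, the threshold is $\max(N-1,2M-1)$.

3. On the orthogonal group, with $L\ge N-1$, **the threshold is $2N-3$**, already for linear objectives. In particular, full CWY ($L=N$) can have spurious local minima exactly when $N\ge4$.

4. For $2\le M\le L\le cN$, we construct a least-squares objective on which **the first failure occurs with overwhelming probability from a Gaussian initialization**. Under gradient noise or a small perturbation of the objective, it persists for a long time, which we quantify.

All proofs are in the Appendix.

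**Table 1.** Smallest number of reflections that gives each guarantee, among surjective parametrizations. The column $\mathcal O(N)$ refers to the component with determinant $(-1)^L$.

| GUARANTEE | $\mathrm{St}(N,M)$, $2\le M<N$ | $\mathcal O(N)$, $N\ge3$ | SOURCE |
|---|---|---|---|
| Every matrix is represented | $M$ | $N-1$ | Likhosherstov et al. |
| Local minima are stationary on the manifold | $N-1$ | $N-1$ | Theorem 1 |
| Local minima are global for linear objectives | $\max(N-1,2M-1)$ | $2N-3$ | Theorems 3, 4 |
| Local minima are local minima on the manifold | $N+M-2$ | $2N-3$ | Theorems 2, 4 |

## 2 RELATED WORK

We first recall the parametrization and its convergence guarantee. We then review what is known about the effect of a parametrization on local minima.

### 2.1 CWY and T-CWY

Let $U=[u_1\ \dots\ u_L]\in\mathbb R^{N\times L}$ have nonzero columns, and let $H(u)=I-2uu^\top/\|u\|_2^2$. The CWY identity (Joffrain et al., 2006) reads

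$$Q(U):=H(u_1)\cdots H(u_L)=I-US^{-1}U^\top,\tag{1}$$

where $S=S(U)$ is the upper-triangular matrix with $S+S^\top=U^\top U$. Both sides are invariant under rescaling of the columns. We call $U$ *normalized* if its columns have unit length.

Let $\mathrm{St}(N,M)=\{\Omega\in\mathbb R^{N\times M}:\Omega^\top\Omega=I\}$, let $E=[e_1\ \dots\ e_M]$, and put

$$\gamma(U)=Q(U)E\in\mathrm{St}(N,M).$$

T-CWY is the case $L=M$. It is surjective for $M<N$ (Likhosherstov et al., 2021, Theorem 3), and therefore so is $\gamma$ for every $L\ge M$.

Given an objective $f:\mathbb R^{N\times M}\to\mathbb R$, we write $F=f\circ\gamma$. Likhosherstov et al. analyze the iteration

$$U_k=U_{k-1}-k^{-1/2}\,\nabla(\widetilde f\circ\gamma)(U_{k-1}),\tag{2}$$

where $\widetilde f$ is a stochastic proxy for $f$, drawn afresh at each step. Suppose that $\nabla f$ is Lipschitz and that $\nabla\widetilde f$ is unbiased with bounded second moment. Their Theorem 4 then gives $\min_{k<K}\mathbb E\|\nabla F(U_k)\|_F^2=o(K^{-1/2+\epsilon})$ for every $\epsilon>0$.

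Stationarity on the manifold is measured by a different quantity, the skew-symmetric matrix

$$G_f(\Omega)=\nabla f(\Omega)\Omega^\top-\Omega\nabla f(\Omega)^\top .$$

The Riemannian gradient in the canonical metric is $G_f(\Omega)\Omega$, and $\Omega$ is *stationary* if and only if $G_f(\Omega)=0$. Our lower bounds concern $G_f$, so they do not contradict the theorem above.

### 2.2 Landscapes of Parametrized Problems

**Orthogonal parametrizations.** Lezcano-Casado (2019) points out that a parametrization may add critical points and local minima where it fails to be a diffeomorphism. Goliński et al. (2019) argue that Householder products are harder to optimize than the exponential and Cayley maps. Mathiasen et al. (2020) note that it is unknown whether the guarantees for those maps hold for Householder products. We know of no earlier result that determines the number of reflections needed.

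**Openness.** If a parametrization is open at a local minimum, the image is again a local minimum (Nouiehed and Razaviyayn, 2018). Levin et al. (2022) show that openness is also necessary for this to hold for all objectives. They also study when second-order points map to stationary points. In their terminology, we find the thresholds for "local $\Rightarrow$ local" and "$2\Rightarrow1$".

**Rank arguments.** Our proofs adapt two known ideas. One is to obtain negative curvature from a kernel vector, as in the analysis of the Burer–Monteiro (2003) factorization. The other is to prove openness by moving inside a fibre to a point of full rank, as for matrix multiplication (Behrends, 2017). Here the fibres are nonlinear, and the thresholds come from the identity $S+S^\top=U^\top U$. Our examples are equality cases of Scott's (1977) inequality, which for reflections reads $2\operatorname{rank}U\le L+\operatorname{rank}(I-Q(U))$.

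## 3 THRESHOLDS FOR $\mathrm{St}(N,M)$ AND $\mathcal O(N)$

Local minima need not be strict. A local minimum $U_*$ of $F$ is *spurious* if $\gamma(U_*)$ is not a local minimum of $f$ on the manifold. It is *attracting* if iteration (2) with $\widetilde f=f$ satisfies $\gamma(U_k)\to\gamma(U_*)$ for all $U_0$ in a nonempty open set.

### 3.1 Stationarity

**Theorem 1.** *Let $1\le M<N$ and $L\ge M$.*

*(a) Suppose $L\ge N-1$. Let $f$ be $C^2$, let $U$ be normalized, and put $\Omega=\gamma(U)$. Let $\beta>0$ bound both $\|\nabla f(\Omega)\|_F$ and the operator norm of $\nabla^2f(\Omega)$. If $\|\nabla F(U)\|_F\le\varepsilon$ and $\nabla^2F(U)\succeq-\varepsilon I$, then*

$$\|G_f(\Omega)\|_2\le 80L^2\sqrt{\beta\varepsilon}.$$

*In particular, every local minimum of $F$ represents a stationary point of $f$.*

*(b) Suppose $M\ge2$ and $L\le N-2$. For some $\Omega'\in\mathrm{St}(N,M)$ and $f(\Omega)=\frac12\|\Omega-\Omega'\|_F^2$, the function $F$ has an attracting local minimum at which $f=1$ and $\|G_f\|_2=\sqrt3$.*

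The proof of (a) uses the Hessian only in directions tangent to the product of unit spheres. So (a) also applies to the output of methods that find approximate second-order points on that manifold, such as perturbed gradient descent (Criscitiello and Boumal, 2019).

### 3.2 Local Minimality

Theorem 1(a) still allows a saddle of $f$ to become a local minimum of $F$. Excluding this takes $M-1$ further reflections.

**Theorem 2.** *Let $1\le M<N$ and $L\ge M$. The following are equivalent:*

1. *$L\ge N+M-2$.*
2. *$\gamma$ is an open map onto $\mathrm{St}(N,M)$.*
3. *For every continuous $f$, the function $F$ has no spurious local minimum.*
4. *For every convex quadratic $f$, the function $F$ has no attracting spurious local minimum.*

*Moreover, for any $L\ge M$, every spurious local minimum $U_*$ satisfies*

$$\operatorname{rank}(\gamma(U_*)-E)\le\min(M-1,\;N+M-3-L).\tag{3}$$

Thus T-CWY can have spurious local minima whenever $N\ge3$. Removing them by adding reflections raises the number of parameters from $NM$ to $N(N+M-2)$.

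By (3), spurious minima represent only matrices in a set of measure zero. Theorem 5 will show that a randomly initialized run can nevertheless converge to this set with probability close to one.

### 3.3 Linear Objectives

On the Stiefel manifold, the squared distance to a target matrix is linear up to a constant. This class of objectives has its own threshold.

**Theorem 3.** *Let $2\le M<N$ and $L\ge M$. If $L\ge\max(N-1,2M-1)$, then for every linear $f$ all local minima of $F$ are global. Otherwise, for some linear $f$, the function $F$ has an attracting spurious local minimum.*

### 3.4 The Orthogonal Group

Deleting the last column identifies each component of $\mathcal O(N)$ with $\mathrm{St}(N,N-1)$. The thresholds of Theorems 2 and 3 then both equal $2N-3$. In this case we also prove openness with polynomial constants, starting at the threshold itself.

**Theorem 4.** *Let $N\ge3$ and $L\ge N-1$.*

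*(a) If $L\le2N-4$, then for some linear $f$, the function $f\circ Q$ has an attracting spurious local minimum.*

*(b) Let $L\ge2N-3$, let $U$ be normalized, and let $Q'\in\mathcal O(N)$ satisfy $\|Q'-Q(U)\|_F\le 1/(2L^3)$. Then $Q'=Q(U')$ for some normalized $U'$ with*

$$\|U'-U\|_F\le35\,L^{1/2}N^{3/4}\,\|Q'-Q(U)\|_F^{1/2}.$$

*The exponent $1/2$ on the distance cannot be increased for any $L$.*

### 3.5 SGD Lower Bound

Let $R\in\mathcal O(N)$ be the rotation by $\pi/3$ in the plane of $e_1,e_2$. For $2\le n\le M$, consider fitting the first $n$ columns of $RE$:

$$f_n(\Omega)=\tfrac12\|(\Omega-RE)_{:,:n}\|_F^2 .$$

This objective is convex, has a 1-Lipschitz gradient, and has minimum $0$ on the manifold.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Let $2\le n\le M\le L$ and $nL\le cN$. Run (2) from a matrix $U_0$ with independent standard normal entries, and put $\Omega_k=\gamma(U_k)$.*

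*(a) If $\widetilde f=f=f_n$, then with probability at least $1-Ce^{-cN}$,*

$$f(\Omega_k)\to1\qquad\text{and}\qquad\|G_f(\Omega_k)\|_2\to\sqrt3 .$$

*(b) Suppose that $f$ and $\widetilde f$ are $C^1$ and that, on $\mathrm{St}(N,M)$,*

$$\|\nabla f-\nabla f_n\|_F\le\delta\le\tfrac14,\qquad \mathbb E\nabla\widetilde f=\nabla f,\qquad\mathbb E\|\nabla\widetilde f-\nabla f\|_F^2\le\sigma^2 .$$

*Then for every $K\ge1$,*

$$\mathbb P\Big(\min_{0\le k\le K}\|G_f(\Omega_k)\|_2<1\Big)\le C\Big(e^{-cN}+\frac{\delta\sqrt K}{N}+\frac{\sigma^2\log(eK)}{N^2}\Big).$$

The choice $n=2$ covers all $2\le M\le L\le cN/2$, including T-CWY for sufficiently tall matrices. For large $N$, noise alone needs $\exp(\Omega(N^2/\sigma^2))$ steps to release the iterates with constant probability. A perturbation of the objective alone needs $\Omega(N^2/\delta^2)$ steps.

## 4 EXAMPLES

All the spurious minima come from one family. For integers $1\le r\le N-2$ and $0\le m\le\min(r,M-1)$, put $L=r+m$ and

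$$U_*=[\,e_2,e_2,\ \dots,\ e_{m+1},e_{m+1},\ e_{m+2},\ \dots,\ e_{r+1}\,].\tag{4}$$

The first $m$ basis vectors in this list appear twice and the others once. Neither $e_1$ nor $e_N$ appears. Write $\Omega_*=\gamma(U_*)$. Its $j$-th column is $\omega_{*j}=\pm e_j$, with a plus sign for $j\le m+1$. We denote the columns of a general $\Omega$ by $\omega_j$.

1. *A nonstationary minimum* ($2\le M\le L\le N-2$). Take $r=L$, $m=0$ and
$$f(\Omega)=\tfrac12\|\Omega-R\Omega_*\|_F^2 .$$

2. *A saddle of a convex quadratic* ($M\le L\le N+M-3$). Take $r=\min(L,N-2)$, $m=L-r$ and
$$f(\Omega)=\tfrac12\|\Omega-\Omega_*\|_F^2+\sum_{i<N}\Omega_{i1}^2 .$$

3. *A saddle of a linear objective* ($M\le L\le2M-2$). Take $r=M-1$, $m=L-r$ and
$$f(\Omega)=\tfrac12\Omega_{11}-\sum_{j=2}^M\langle\omega_{*j},\omega_j\rangle .$$

Appendix B shows that in each case $U_*$ is an attracting spurious local minimum.

The smallest instance for full CWY has $N=L=4$ and $f(Q)=\frac12Q_{11}-Q_{22}-Q_{33}$. The point $[e_2,e_2,e_3,e_3]$ represents $Q=I$ and is a local minimum with value $-3/2$. On the group, rotating in the plane of $e_1,e_4$ lowers the value strictly monotonically to $-5/2$.

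## 5 CONCLUSION

We determined how many Householder reflections are needed for local minima in the parameters to be stationary, or locally optimal, on the manifold. For tall matrices with at least two columns, both guarantees require about $N$ reflections, although $M$ suffice to represent every matrix.

The thresholds are worst-case statements, and our examples use objectives aligned with the base point $E$. We have not shown that plain SGD avoids all degenerate saddles above the thresholds. The largest ratio $L/N$ for which Theorem 5 holds also remains open.

---

# Supplementary Materials

The Appendix has three parts:

- Section A describes the derivatives and the fibres of the parametrization.
- Section B verifies the examples of Section 4.
- Section C proves the theorems.

We write $x\wedge y=xy^\top-yx^\top$, so that $\|x\wedge y\|_F\le\sqrt2\|x\|_2\|y\|_2$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and dots denote derivatives at $t=0$. We put $V=\operatorname{col}(U)$. Note that $Q(U)$ fixes $V^\perp$ pointwise.

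## A LOCAL STRUCTURE OF THE PARAMETRIZATION

Let $U$ be normalized. Put $P_0=I$, $P_i=H(u_1)\cdots H(u_i)$, $w_i=P_{i-1}u_i$ and $W=[w_1\ \dots\ w_L]$. The $w_i$ are unit vectors.

Since $P_i=P_{i-1}-2w_iu_i^\top$, we have $w_j=u_j-2\sum_{i<j}\langle u_i,u_j\rangle w_i$. This says $2WS=U$, so $\operatorname{col}(W)=V$. The upper-triangular matrix $T=\frac14S^{-1}$ then satisfies

$$T+T^\top=W^\top W,\qquad\|Ta\|_2\ge\frac{\|a\|_2}{4L}\quad\text{for all }a\in\mathbb R^L.\tag{5}$$

The inequality holds because every entry of $S$ has absolute value at most $1$.

Lemmas 1 and 2 also apply with $M=N$ and $E=I$.

**Lemma 1.** *Let $U$ be normalized and $D=[d_1\ \dots\ d_L]\in\mathbb R^{N\times L}$. Put $A_i=d_i\wedge w_i$ and $A=\sum_iA_i$. There is a curve $U(t)$ with $U(0)=U$, whose columns move along great circles at constant speed, such that $\|\dot U\|_F\le\frac12\|D\|_F$ and*

$$Q(U(t))=e^{tA_1}\cdots e^{tA_L}Q(U).$$

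*Let $f$ be $C^2$, $\Omega=\gamma(U)$, $G=G_f(\Omega)$ and $h(A)=\frac{d^2}{dt^2}f(e^{tA}\Omega)\big|_{t=0}$. Along the curve,*

$$\dot F=\langle GW,D\rangle,\qquad\ddot F=\nabla^2F(U)[\dot U,\dot U]=h(A)+\sum_{i<j}\langle G,A_iA_j\rangle.\tag{6}$$

*Proof.* Put $\hat A_i=(P_{i-1}^\top d_i)\wedge u_i$ and $u_i(t)=e^{t\hat A_i/2}u_i$. This is a great circle with speed at most $\|d_i\|_2/2$. Since $H(u_i)$ anticommutes with $\hat A_i$,

$$H(u_i(t))=e^{t\hat A_i/2}H(u_i)e^{-t\hat A_i/2}=e^{t\hat A_i}H(u_i).$$

Multiplying these identities and using $P_{i-1}\hat A_iP_{i-1}^\top=A_i$ gives the product formula.

Consequently $\dot\Omega=A\Omega$ and $\ddot\Omega=(A^2+\sum_{i<j}[A_i,A_j])\Omega$. For skew-symmetric $X$ we have $\langle\nabla f(\Omega),X\Omega\rangle=\frac12\langle G,X\rangle$. Also $\frac12\langle G,A\rangle=\langle GW,D\rangle$ and $\frac12\langle G,[A_i,A_j]\rangle=\langle G,A_iA_j\rangle$. This gives the formulas for $\dot F$ and $\ddot F$.

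Finally, $\ddot u_i$ is parallel to $u_i$ and $F$ is invariant under column scaling. Hence $\langle\nabla F,\ddot U\rangle=0$, and $\ddot F=\nabla^2F[\dot U,\dot U]$. ∎

**Lemma 2.** *In the setting of Lemma 1, suppose $g=\|G\|_2>0$ and put $\alpha=\|GW\|_F/g$. There is a subspace $\mathcal K\subseteq\mathbb R^L$ of dimension at least $L-N+2$ with the following properties.*

*(a) $\|Wa\|_2\le\alpha\|a\|_2$ for all $a\in\mathcal K$.*

*(b) Let $a\in\mathcal K$ be a unit vector, let $0<s\le1$, and put $b=-sTa/\|Ta\|_2$. There is a $D$ with $\|D\|_F^2\le2$ for which*

$$\|A\|_F^2\le4\alpha^2+4\|Wb\|_2^2,\qquad\ddot F\le h(A)-g\Big(\frac s{2L}-\alpha\|Wb\|_2-3L\alpha\Big).$$

*Proof.* Since $G$ is skew-symmetric, there are orthonormal $p,q$ with $Gq=gp$ and $Gp=-gq$. Let $\mathcal K=\{a:Wa\in\operatorname{span}(p,q)\}$, which is defined by $N-2$ linear conditions. For $a\in\mathcal K$ we have $g\|Wa\|_2=\|GWa\|_2$. This proves (a).

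For (b), take $D=pa^\top+qb^\top$. Then $\|D\|_F^2=1+s^2$ and $A=p\wedge Wa+q\wedge Wb$, which gives the bound on $\|A\|_F$. Expanding the product $A_iA_j$,

$$\begin{aligned}\langle G,A_iA_j\rangle={}&-\langle w_i,w_j\rangle\, d_i^\top Gd_j+\langle w_i,d_j\rangle\, d_i^\top Gw_j\\&-\langle d_i,d_j\rangle\, w_i^\top Gw_j+\langle d_i,w_j\rangle\, w_i^\top Gd_j .\end{aligned}$$

Each of the last three terms is at most $\alpha g\|d_i\|_2\|d_j\|_2$ in absolute value. Their total over $i<j$ is therefore at most $\frac32L\alpha g\|D\|_F^2\le3L\alpha g$.

Since $d_i^\top Gd_j=g(a_ib_j-b_ia_j)$, the first terms sum to $-g\,a^\top(T-T^\top)b$. By (5),

$$a^\top(T-T^\top)b=\langle Wa,Wb\rangle-2\langle Ta,b\rangle\ge\frac s{2L}-\alpha\|Wb\|_2 .$$

Substituting into (6) completes the proof. ∎

**Lemma 3.** *(a) Let $V_1\supseteq V$ be a subspace with $\dim V_1\le\dim V+1$. Restrict $Q$ to matrices with columns in $V_1$, and view it as a map into the orthogonal group of $V_1$. This map is a submersion at $U$.*

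*(b) If $\dim V\ge N-1$ or $V^\perp\cap\operatorname{col}(E)=\{0\}$, then $\gamma$ is a submersion at $U$.*

*Proof.* We may assume that $U$ is normalized.

(a) If all $d_i$ lie in $V_1$, the columns of the curve in Lemma 1 stay in $V_1$. The matrices $d\wedge w$ with $d\in V_1$ and $w\in V$ span the skew-symmetric operators on $V_1$, because $V$ has codimension at most one in $V_1$.

(b) Suppose that a linear function $f$ has $\nabla F(U)=0$. It suffices to show that $G=G_f(\Omega)=0$, where $\Omega=\gamma(U)$. By (6), $G$ vanishes on $V$. If $\dim V\ge N-1$, then $G$ is skew-symmetric of rank at most one, so $G=0$.

In the other case, $V^\perp\cap\operatorname{col}(\Omega)=Q(U)\big(V^\perp\cap\operatorname{col}(E)\big)=\{0\}$. Hence $V+\operatorname{col}(\Omega)^\perp=\mathbb R^N$. The form $x^\top Gy$ vanishes if either argument lies in $V$. By the definition of $G$, it also vanishes if both lie in $\operatorname{col}(\Omega)^\perp$. Hence $G=0$. ∎

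The next lemma is the source of the thresholds, so we first sketch its proof. Suppose that a vector $e\in\operatorname{col}(E)$ is orthogonal to all reflection vectors. Each linear dependence among these vectors then gives a way to tilt them towards $e$ without changing their product. At most $M-1$ independent tilts leave the rank of $U^\top E$ unchanged. So either this rank can be increased inside the fibre, or $U$ has few dependences and hence large rank.

**Lemma 4.** *Let $\Omega\in\mathrm{St}(N,M)$ and $j=\operatorname{rank}(\Omega-E)$. Every open set that meets $\gamma^{-1}(\Omega)$ contains a point $U\in\gamma^{-1}(\Omega)$ such that*

$$V^\perp\cap\operatorname{col}(E)=\{0\}\qquad\text{or}\qquad\dim V\ge L-M+j+1 .$$

*Proof.* Let $\mathcal F=\{Ex:\Omega x=Ex\}$, a subspace of dimension $M-j$. Among the points of the fibre in the given open set, choose $U$ to maximize $\ell=\dim(U^\top\mathcal F)$.

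Suppose that $V^\perp\cap\operatorname{col}(E)$ contains a unit vector $e$. Then $Q(U)e=e$, so $e\in\mathcal F$. Since $U^\top e=0$, we get $\ell\le M-j-1$.

Take any $y\in\ker U$ and put $a=Sy$. From $(S+S^\top)y=U^\top Uy=0$ we obtain

$$S^{-1}a=y,\qquad S^{-\top}a=-y .$$

Consider the velocity $\dot U=ea^\top$. Since $U^\top e=0$, it gives $\dot S=0$. By (1),

$$\dot Q=-ea^\top S^{-1}U^\top-US^{-1}ae^\top=e(Uy)^\top-(Uy)e^\top=0 .$$

Apply Lemma 3(a) with $V_1=V+\mathbb Re$. Among matrices with columns in $V_1$, the level set of $Q$ is a manifold near $U$, and its tangent space is the kernel of the differential. Hence there is a smooth curve $U(t)$ in $\gamma^{-1}(\Omega)$ with $U(0)=U$ and $\dot U=ea^\top$.

Choose $z_1,\dots,z_\ell\in\mathcal F$ such that the vectors $U^\top z_i$ are independent. By maximality of $\ell$, for small $t\ne0$ the vectors

$$U(t)^\top z_1,\ \dots,\ U(t)^\top z_\ell,\quad t^{-1}U(t)^\top e$$

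are dependent. As $t\to0$, the last one tends to $a$. Therefore $a\in U^\top\mathcal F$.

We have shown that $S(\ker U)\subseteq U^\top\mathcal F$. Since $S$ is invertible, $L-\dim V\le\ell\le M-j-1$. ∎

## B VERIFICATION OF THE EXAMPLES

Let $U_*$ be given by (4). For $U$ near $U_*$, write $X=\gamma(U)-\Omega_*$ and denote its columns by $x_1,\dots,x_M$. For each example we prove that, for some $c_0>0$,

$$F(U)\ge F(U_*)+c_0\|X\|_F^2\qquad\text{for all }U\text{ near }U_*.\tag{7}$$

Then $U_*$ is a local minimum. It is attracting by the next lemma, which follows the argument of Absil et al. (2005).

**Lemma 5.** *If $f$ is a polynomial and (7) holds, then $U_*$ is attracting.*

*Proof.* Subtract a constant so that $F(U_*)=0$. Since $F$ is real-analytic, the Łojasiewicz inequality gives $C_0>0$ and $\theta\in(0,1)$ with $|F|^{1-\theta}\le C_0\|\nabla F\|_F$ near $U_*$. Choose $\rho>0$ such that this inequality and (7) hold on the closed ball of radius $2\rho$ about $U_*$.

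Write $U_k=\lambda Z_k$. By scale invariance, (2) becomes gradient descent on $Z_k$ with steps $\eta_k=\lambda^{-2}k^{-1/2}$. Fix $\lambda$ so large that any step from the ball of radius $\rho$ stays in the ball of radius $2\rho$ and satisfies

$$F(Z_{k-1})-F(Z_k)\ge\tfrac12\|\nabla F(Z_{k-1})\|_F\,\|Z_k-Z_{k-1}\|_F .$$

Concavity of $x\mapsto x^\theta$ then gives

$$\|Z_k-Z_{k-1}\|_F\le\frac{2C_0}\theta\big(F(Z_{k-1})^\theta-F(Z_k)^\theta\big).$$

This also holds when $F(Z_{k-1})=0$, since the gradient then vanishes.

Consider the nonempty open set of $Z_0$ with $\|Z_0-U_*\|_F+2C_0\theta^{-1}F(Z_0)^\theta<\rho$. By induction, the iterates from such a point stay in the ball of radius $\rho$, and their path has finite length. So they converge. Since $\sum_k\eta_k=\infty$, the gradient vanishes at the limit. The Łojasiewicz inequality gives $F=0$ there, and (7) gives $\gamma(U_k)\to\Omega_*$. ∎

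### B.1 Example 1

Let $B$ consist of the top $n$ rows of $U$, and let $R_n$ be the leading $n\times n$ block of $R$. Since $\operatorname{Tr}R_n=n-1$, identity (1) gives

$$f_n(\gamma(U))=1+\operatorname{Tr}(R_n^\top BS^{-1}B^\top).\tag{8}$$

Since $R_n+R_n^\top\succeq I$,

$$\operatorname{Tr}(R_n^\top BS^{-1}B^\top)\ge\tfrac34\|B\|_F^2\qquad\text{whenever }\|S^{-1}-2I\|_2\le\tfrac14.\tag{9}$$

In Example 1 we have $S(U_*)=\frac12I$ and $F(U)=f_2(\gamma(U))+\frac12\sum_{j\ge3}\|x_j\|_2^2$. With $n=2$ we also have $[x_1\ x_2]=-US^{-1}B^\top=O(\|B\|_F)$. Hence (8) and (9) give (7), with $F(U_*)=1$.

Finally, $G_f(\Omega_*)=R^\top-R$ has spectral norm $\sqrt3$. So $\Omega_*$ is not stationary, and $U_*$ is spurious.

### B.2 Examples 2 and 3

**Lemma 6.** *Let $\Pi$ be the orthogonal projection onto $\operatorname{col}(U_*)^\perp$. Then $\|\Pi x_1\|_2\le o(1)\|X\|_F$ as $U\to U_*$.*

*Proof.* For $i\le m+1$, identity (1) gives $x_i=-Uy_i$, where $y_i=S^{-1}U^\top e_i$.

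At $U=U_*$ we have $y_1=0$. The vectors $y_2,\dots,y_{m+1}$ are independent there, because the vectors $U_*^\top e_i$ are. They lie in $\ker U_*$, because $x_i=0$. Since $\dim\ker U_*=m$, they form a basis of this kernel.

By continuity, for $U$ near $U_*$ we can therefore write

$$y_1=\sum_{i=2}^{m+1}c_iy_i+z,\qquad z\perp\ker U_*,\qquad c_i=o(1).$$

Applying $-U$ gives $x_1=\sum_ic_ix_i-Uz$. Near $U_*$, the matrix $U$ is uniformly bounded below on $(\ker U_*)^\perp$, so $\|z\|_2=O(\|X\|_F)$. Since $\Pi U_*=0$,

$$\Pi x_1=\sum_ic_i\Pi x_i-\Pi(U-U_*)z .$$

Both terms have norm at most $o(1)\|X\|_F$. ∎

Let $\Omega(t)$ be $\Omega_*$ with its first column replaced by $e_1\cos t+e_N\sin t$. This curve lies in $\mathrm{St}(N,M)$, since $M<N$.

**Example 2.** On the manifold, $f=1+\frac12\|X\|_F^2-X_{N1}^2$. Since $e_N\perp\operatorname{col}(U_*)$, Lemma 6 gives (7) with $c_0=1/4$. On the other hand,

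$$f(\Omega(t))=2-\cos t-\sin^2t=1-t^2/2+O(t^4).$$

So $U_*$ is spurious.

**Example 3.** Put $\Sigma=\sum_{j\ge2}\|x_j\|_2^2$. On the manifold,

$$f(\Omega)-f(\Omega_*)=\tfrac12\Sigma-\tfrac14\|x_1\|_2^2 .$$

For $j\ge2$, orthogonality of $\omega_1$ and $\omega_j$ gives $\langle x_1,\omega_{*j}\rangle=-\langle\omega_1,x_j\rangle$. The vectors $\omega_{*2},\dots,\omega_{*M}$ form an orthonormal basis of $\operatorname{col}(U_*)$. Hence $\|(I-\Pi)x_1\|_2^2\le\Sigma$.

Together with Lemma 6, this gives $\|x_1\|_2^2\le\frac32\Sigma$ near $U_*$. Therefore $F(U)-F(U_*)\ge\Sigma/8\ge\|X\|_F^2/20$, which is (7). On the other hand, $f(\Omega(t))-f(\Omega_*)=\frac12(\cos t-1)$. So $U_*$ is spurious.

## C PROOFS

### C.1 Theorem 1

Part (b) is Example 1.

For (a), rescale $f$ so that $\beta=1$. Then $g=\|G_f(\Omega)\|_2\le2$, and

$$h(A)=\nabla^2f[A\Omega,A\Omega]+\langle\nabla f,A^2\Omega\rangle\le2\|A\|_F^2 .$$

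Suppose for a contradiction that $g^2>6400L^4\varepsilon$. By (6), $\alpha g=\|GW\|_F\le\varepsilon$. It follows that $\alpha^2\le\varepsilon$ and $\alpha\sqrt L\le1/(4L)$.

Since $L\ge N-1$, the subspace $\mathcal K$ of Lemma 2 contains a unit vector $a$. Apply Lemma 2(b), using $\|Wb\|_2\le s\sqrt L$. The assumption on the Hessian gives $\ddot F\ge-\varepsilon\|\dot U\|_F^2\ge-\varepsilon/2$. Hence

$$-\frac\varepsilon2\le8\varepsilon+8Ls^2-\frac{gs}{4L}+3L\varepsilon .$$

Take $s=g/(64L^2)\le1$. Then $g^2/(512L^3)\le12L\varepsilon$, that is, $g^2\le6144L^4\varepsilon$. This is a contradiction.

The statement about local minima follows by normalizing the columns and taking $\varepsilon=0$. ∎

### C.2 Theorem 2

Let $\Omega=\gamma(U_*)$ and $j=\operatorname{rank}(\Omega-E)$. Suppose that (3) fails, so that $j=M$ or $L-M+j+1\ge N-1$. We claim that every open neighbourhood of $U_*$ contains a point of $\gamma^{-1}(\Omega)$ at which $\gamma$ is a submersion.

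If $j=M$, then $Q(U_*)$ fixes no nonzero vector of $\operatorname{col}(E)$, and Lemma 3(b) applies at $U_*$ itself. Otherwise, Lemma 3(b) applies at the point given by Lemma 4. This proves the claim.

A submersion is locally open. So $\gamma$ maps every neighbourhood of $U_*$ onto a neighbourhood of $\Omega$. If $U_*$ minimizes $F$ on some neighbourhood, then $\Omega$ minimizes $f$ on its image, and $U_*$ is not spurious. This proves (3).

If $L\ge N+M-2$, then (3) fails at every point, so $\gamma$ is open. This gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is the argument just used, and $3\Rightarrow4$ is immediate. Example 2 gives $4\Rightarrow1$. ∎

### C.3 Theorem 3

If $L\le N-2$, use Example 1, whose objective is linear on the manifold up to a constant. If $L\le2M-2$, use Example 3.

Now let $L\ge\max(N-1,2M-1)$ and $f(\Omega)=-\langle\Gamma,\Omega\rangle$. Let $U_*$ be a local minimum of $F$, and put $\Omega=\gamma(U_*)$. By Theorem 1(a), the matrix $\Lambda=\Gamma\Omega^\top$ is symmetric.

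Apply Lemma 4 to an open neighbourhood on which $U_*$ is a minimizer. The resulting point $U$ is again a local minimum of $F$. We claim that there is a unit vector $u\perp\operatorname{col}(\Omega)$ such that, for every unit $x\perp u$, the function

$$\varphi_x(t)=f(e^{t\,x\wedge u}\Omega)$$

has a local minimum at $t=0$.

*Case 1: $V^\perp\cap\operatorname{col}(E)=\{0\}$.* By Lemma 3(b), $\Omega$ is a local minimum of $f$. Any unit $u\perp\operatorname{col}(\Omega)$ works.

*Case 2: $V^\perp\cap\operatorname{col}(E)\ne\{0\}$.* Then $\dim V\ge L-M+1\ge M$. Also $V^\perp\cap\operatorname{col}(\Omega)\ne\{0\}$, so the map $\Omega^\top:V\to\mathbb R^M$ is not surjective. Its kernel therefore contains a unit vector $u$. Apply Lemma 3(a) with $V_1=V+\mathbb Rx$. For small $t$, the matrix $e^{t\,x\wedge u}Q(U)$ is represented by parameters close to $U$. This proves the claim.

Since $(x\wedge u)^2=-xx^\top-uu^\top$, we obtain $0\le\varphi_x''(0)=x^\top\Lambda x$. Also $\Lambda u=0$, so $\Lambda\succeq0$. Every point of the manifold has the form $O\Omega$ with $O\in\mathcal O(N)$, and

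$$f(O\Omega)=-\langle\Lambda,O\rangle\ge-\operatorname{Tr}\Lambda=f(\Omega).$$

So $U_*$ is a global minimum. ∎

### C.4 Theorem 4

Part (a) is Example 3 with $M=N-1$.

For (b) we use a penalized minimization, in the style of Ekeland's variational principle. Put

$$\Delta(U)=\|Q(U)-Q'\|_F,\qquad\mu=\frac1{100LN^{3/2}} .$$

Let $\bar U$ be normalized with $0<\bar\Delta=\Delta(\bar U)\le1/(2L^3)$, and put $\psi(U)=\|U-\bar U\|_F^2$. Let $U$ minimize $\Delta+\mu\psi$ over the compact set of normalized matrices. Comparison with $\bar U$ gives

$$\Delta(U)\le\bar\Delta,\qquad\|U-\bar U\|_F\le\sqrt{\bar\Delta/\mu}.$$

We show below that $\Delta(U)\le\bar\Delta/2$. Repeating the construction then gives a sequence that converges to a solution $U'$. The total distance travelled is at most

$$\frac{\sqrt{\bar\Delta/\mu}}{1-2^{-1/2}}\le35L^{1/2}N^{3/4}\bar\Delta^{1/2}.$$

Suppose instead that $\Delta=\Delta(U)>\bar\Delta/2$. Apply Lemmas 1 and 2 at $U$ to $f(Q)=\frac12\|Q-Q'\|_F^2$, so that $F=\Delta^2/2$. Here

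$$G=QQ'^\top-Q'Q^\top,\qquad h(A)=\langle AQ',AQ\rangle\le\|A\|_F^2 .$$

The eigenvalues $e^{i\phi}$ of $QQ'^\top$ have $|\phi|\le\pi/3$, so $|e^{i\phi}-1|\le|e^{i\phi}-e^{-i\phi}|$. Hence $\Delta\le\|G\|_F\le\sqrt Ng$.

*First-order condition.* Along any curve of Lemma 1 we have $|\dot\psi|\le\sqrt{\bar\Delta/\mu}\,\|D\|_F$ and $\dot\Delta=-\mu\dot\psi$. By (6), $\|GW\|_F\le\Delta\sqrt{\mu\bar\Delta}$. Thus $\alpha^2\le N\mu\bar\Delta$, which gives both

$$\alpha^2\le2N^{3/2}\mu g\qquad\text{and}\qquad\alpha\le\frac1{14L^2}.\tag{10}$$

*Second-order condition.* On normalized matrices, $\psi=2L-2\langle U,\bar U\rangle$. If $\|D\|_F^2\le2$, then $\ddot\psi\le2\|\dot U\|_F^2\le1$. Minimality gives $\ddot\Delta\ge-\mu$, and so

$$\ddot F\ge\Delta\ddot\Delta\ge-\mu\sqrt Ng.\tag{11}$$

*A direction of negative curvature.* Since $L\ge2N-3$, we have $\dim\mathcal K\ge L-N+2>L/2$. Hence $\mathcal K\cap T^{-1}\mathcal K$ contains a unit vector $a$. Apply Lemma 2(b) to this $a$ with $s=1$. Then $b\in\mathcal K$, so $\|Wb\|_2\le\alpha$ and

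$$\ddot F\le8\alpha^2-g\Big(\frac1{2L}-\alpha^2-3L\alpha\Big).$$

Combining this with (10) and (11) and dividing by $g$,

$$\frac1{2L}\le17N^{3/2}\mu+4L\alpha\le\frac{0.17}L+\frac{0.29}L .$$

This is a contradiction.

For the exponent, take $U=[e_3\ \dots\ e_3]$. By (1), the $(1,2)$ entry of $Q(U')$ is $O(\|U'-U\|_F^2)$. Rotating $Q(U)$ by a small angle $t$ in the plane of $e_1,e_2$ therefore requires a displacement of order at least $\sqrt t$. ∎

### C.5 Theorem 5

At a random initialization, the top $n$ rows of $U_0/\sqrt N$ are already small. We show that the distance to the matrix obtained by zeroing these rows is a Lyapunov function.

Put $Z_k=U_k/\sqrt N$ and $\rho=1/200$. By scale invariance, (2) is SGD on $Z_k$ with steps $\eta_k=1/(N\sqrt k)$. Each column of the gradient is orthogonal to the corresponding column of $Z_{k-1}$, so no column ever vanishes. We write $B$ for the top $n$ rows of $Z$, and take $c$ small enough that $N\ge75$.

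**Lemma 7.** *If $c$ is small enough, then with probability at least $1-Ce^{-cN}$,*

$$\|Z_0\|_2\le2,\qquad\|B_0\|_F\le\rho/2,\qquad\|S(Z_0)-\tfrac12I\|_2\le\rho .$$

*Proof.* Let $z_1,\dots,z_L$ be the columns of $Z_0$. The first two bounds, and the bounds $|\|z_i\|_2^2-1|\le\rho$ for all $i$, follow from standard Gaussian concentration (Vershynin, 2018). So the diagonal part of $S(Z_0)-\frac12I$ has norm at most $\rho/2$.

Let $S'$ be the strictly upper-triangular part. For fixed unit vectors $x,y\in\mathbb R^L$,

$$x^\top S'y=\sum_jy_j\langle z_j,\zeta_j\rangle,\qquad\zeta_j=\sum_{i<j}x_iz_i .$$

Replace $\zeta_j$ by zero whenever $\|\zeta_j\|_2>2$. This changes nothing on the event $\|Z_0\|_2\le2$. Given the earlier columns, the $j$-th modified term is a centred Gaussian with variance at most $4y_j^2/N$. By the Chernoff bound, the modified sum exceeds $\rho/4$ with probability at most $e^{-N\rho^2/128}$.

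Take a $1/4$-net of the unit sphere with at most $9^L$ points. The norm $\|S'\|_2$ is at most twice the maximum of $x^\top S'y$ over pairs from the net. A union bound gives $\|S'\|_2\le\rho/2$ with the stated probability. ∎

Condition on a $Z_0$ that satisfies Lemma 7. Let $Z_*$ be $Z_0$ with its top $n$ rows set to zero, and let $\mathcal B=\{Z:\|Z-Z_*\|_F\le\rho\}$.

*Bounds on $\mathcal B$.* For $Z\in\mathcal B$ we have $\|Z\|_2\le3$ and

$$\|S(Z)-S(Z_0)\|_2\le\|Z^\top Z-Z_0^\top Z_0\|_F\le10\rho .$$

Hence $\|S-\frac12I\|_2\le11\rho$, which implies $\|S^{-1}-2I\|_2\le\frac14$. By (1), the differential of $\gamma$ is bounded on $\mathcal B$ by an absolute constant, with Frobenius norms on both sides. Also

$$\|(\gamma(Z)-E)_{:,:n}\|_F=\|ZS^{-1}B^\top\|_F\le7\|B\|_F\le7\rho.\tag{12}$$

When the first $n$ columns of $\Omega$ equal those of $E$, we have $G_{f_n}(\Omega)=R^\top-R$. So on $\mathcal B$,

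$$\|G_f(\gamma(Z))\|_2\ge\sqrt3-14\rho-2\delta>1.\tag{13}$$

*The gradient.* Put $F_n=f_n\circ\gamma$. By (8), $\nabla F_n=J_1+J_2$, where $J_1$ comes from the explicit factors $B$ and $J_2$ comes from $S$.

The matrix $J_1$ is supported on the top $n$ rows, where it equals $R_nBS^{-\top}+R_n^\top BS^{-1}$. Thus $\|J_1\|_F\le\frac92\|B\|_F$. By (9), the inner product of these rows with $B$ is at least $\frac32\|B\|_F^2$. Since $\|\dot S\|_2\le6\|\dot Z\|_F$, we also have $\|J_2\|_F\le31\|B\|_F^2$.

As $31\rho<1/2$, on $\mathcal B$ we obtain

$$\langle Z-Z_*,\nabla F_n\rangle\ge\|B\|_F^2,\qquad\langle B,\nabla_BF_n\rangle\ge\|B\|_F^2,\qquad\|\nabla F_n\|_F\le5\|B\|_F.\tag{14}$$

*Proof of (b).* Let $\tau$ be the first index with $Z_\tau\notin\mathcal B$, and put $\Phi_k=\|Z_k-Z_*\|_F^2$. For $k\le\tau$, write the stochastic gradient at $Z_{k-1}$ as $\nabla F_n+b_k+\xi_k$. Here $\|b_k\|_F=O(\delta)$. Given the past, $\xi_k$ has mean zero and $\mathbb E\|\xi_k\|_F^2=O(\sigma^2)$. All implied constants are absolute. By (14),

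$$\begin{aligned}\Phi_k\le{}&\Phi_{k-1}-(2\eta_k-75\eta_k^2)\|B_{k-1}\|_F^2\\&+O(\eta_k\delta)+3\eta_k^2\|\xi_k\|_F^2-2\eta_k\langle Z_{k-1}-Z_*,\xi_k\rangle .\end{aligned}\tag{15}$$

The term with $B_{k-1}$ is nonpositive, and $\Phi_0\le\rho^2/4$. Sum each of the last three terms over $k\le\min(\tau,K)$. If $\tau\le K$, one of these sums exceeds $\rho^2/4$. Since $\sum_{k\le K}\eta_k\le2\sqrt K/N$ and $\sum_{k\le K}\eta_k^2\le\log(eK)/N^2$:

- the first sum is $O(\delta\sqrt K/N)$;
- the second is nonnegative with expectation $O(\sigma^2\log(eK)/N^2)$;
- the third is a stopped martingale with second moment $O(\sigma^2\log(eK)/N^2)$.

The inequalities of Markov and Chebyshev now bound $\mathbb P(\tau\le K)$. Together with Lemma 7 and (13), this proves (b).

*Proof of (a).* With $\delta=\sigma=0$, inequality (15) shows that the iterates never leave $\mathcal B$. By (14),

$$\|B_k\|_F^2\le(1-2\eta_k+25\eta_k^2)\|B_{k-1}\|_F^2\le(1-\eta_k)\|B_{k-1}\|_F^2 .$$

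Since $\sum_k\eta_k=\infty$, we get $B_k\to0$. By (12), the first $n$ columns of $\Omega_k$ converge to those of $E$. Hence $f_n(\Omega_k)\to1$ and $G_{f_n}(\Omega_k)\to R^\top-R$, whose spectral norm is $\sqrt3$. ∎
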